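# Asymptotic null distribution of the multivariate isotonic test under the simple order

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The likelihood ratio test for homogeneity of $k$ normal means against the simple order is a basic procedure of order restricted inference. Its null distribution is a mixture of chi-square distributions. For equal weights the mixture is known explicitly and has mean $1/2+\dots+1/k$ (see Robertson, Wright and Dykstra [15]). Sasabuchi, Inutsuka and Kulatunga [16] extended the test to $p$-variate means, and in [17] they gave an algorithm by which the statistic $\bar\chi^2$ can be computed when the variates are correlated.

To use the statistic one also needs its null distribution. If the covariance matrix is diagonal, $\bar\chi^2$ is a sum of $p$ independent univariate statistics (Kulatunga and Sasabuchi [10]). Otherwise the mixture involves $2^{p(k-1)}$ faces of a cone, and the test has been studied largely by simulation; see Kulatunga, Inutsuka and Sasabuchi [9] and, for unknown covariance, Sasabuchi, Tanaka and Tsukamoto [18].

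The general theory of convex cones gives partial information. The null mean of $\bar\chi^2$ is the statistical dimension of Amelunxen, Lotz, McCoy and Tropp [1]. Goldstein, Nourdin and Peccati [7] showed that any such statistic is nearly normal when its mean is large, but their theorem does not say what the mean and variance are. The comparison inequality of Amelunxen, Lotz and Walvin [2] determines the mean only up to the condition number of the covariance matrix.

In this paper we treat the simple order with an arbitrary common covariance matrix $\Lambda$ and weights of bounded ratio. We prove that $\bar\chi^2$ has null mean $c\log k+O(1)$ and is asymptotically $N(c\log k,\,v\log k)$, where $c$ and $v$ depend only on $\Lambda$. Our main result is that
$$\kappa/2\le c\le 2\kappa\qquad\text{for every $p$ and every $\Lambda$},$$
where $\kappa$ is the exponent governing the exit of Brownian motion from the cone $\Lambda^{1/2}\mathbb R_+^p$. Thus the part played by the number of variates in the diagonal case is taken over, within a factor of two, by a spectral quantity. This quantity equals $p^2$ in one of our examples and is of order $\log p$ in another. The upper constant 2 is best possible.

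For two variates with correlation $\rho\uparrow1$ we obtain the exact relation $c\sim\pi\{3(1-\rho)\}^{-1/2}$. We also show that, for fixed $\Lambda$ and $k\to\infty$, the critical points of the diagonal case give limiting size 0 or 1 when the partial correlations have one sign and are not all zero, and that $\Lambda$ may be replaced by an estimate.

The results are stated in section 2. Section 3 proves an inequality for arbitrary convex cones, on which the lower bound for $c$ rests. The limit distribution is derived in section 4, and the bounds for $c$ in section 5. Section 6 deals with the effect of correlation and with estimated covariance.

## 2 Definitions and main theorems

Let $x_1,\dots,x_k$, $k\ge2$, be independent, with $x_\nu\sim N_p(\theta_\nu,w_\nu^{-1}\Lambda)$, where $\Lambda$ is positive definite and $w_\nu>0$. We test $H_0:\theta_1=\dots=\theta_k$ against $\theta_1\le\dots\le\theta_k$, the inequalities being componentwise. All distributions below are taken under $H_0$. Put $N=\sum w_\nu$ and $\bar x=N^{-1}\sum w_\nu x_\nu$.

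DEFINITION 2.1. The *multivariate isotonic regression* $(\hat\theta_1,\dots,\hat\theta_k)$ minimizes $\sum w_\nu(x_\nu-\theta_\nu)'\Lambda^{-1}(x_\nu-\theta_\nu)$ subject to $\theta_1\le\dots\le\theta_k$. The likelihood ratio statistic is
$$\bar\chi^2=\sum_{\nu=1}^k w_\nu(\hat\theta_\nu-\bar x)'\Lambda^{-1}(\hat\theta_\nu-\bar x).$$

DEFINITION 2.2. Let
$$C=\Lambda^{-1/2}\mathbb R_+^p,\qquad K=\Lambda^{1/2}\mathbb R^p_+=\{y: a\cdot y\ge0\text{ for all }a\in C\}.$$
The *exponent* $\kappa=\kappa(\Lambda)$ is the degree of the homogeneous function $h$ which is continuous on $K$, positive and harmonic in its interior, and zero on its boundary.

For $p\ge2$, $\kappa(\kappa+p-2)$ is the first Dirichlet eigenvalue of the spherical simplex cut out by $K$. Brownian motion started inside $K$ stays there up to time $t$ with probability of order $t^{-\kappa/2}$ (see Bañuelos and Smits [3]). Since $K$ lies in a half-space, $\kappa\ge1$.

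The generators of $K$ have Gram matrix $\Lambda$, which gives the following examples.

* If $\Lambda$ is diagonal, $K$ is an orthant and $\kappa=p$.
* If $p=2$ and the correlation is $\rho$, $K$ is a wedge and $\kappa=\pi/\arccos\rho$.
* If $\Lambda=(\min(i,l))$, $K$ is congruent to $\{y_1\ge\dots\ge y_p\ge0\}$. Then $h=\prod_i y_i\prod_{i<l}(y_i^2-y_l^2)$ and $\kappa=p^2$.

Unless the contrary is stated, we assume
$$\max_\nu w_\nu\le b\min_\nu w_\nu. \tag{2.1}$$
The notation $\lesssim$ means inequality up to a factor depending only on $b$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We put
$$\omega=p^2\,\frac{\lambda_{\max}(\Lambda)}{\lambda_{\min}(\Lambda)},\qquad L_k=\log\frac{(N-w_1)(N-w_k)}{w_1w_k},$$
so that $|L_k-2\log k|\lesssim1$.

THEOREM 2.1. *There are constants $c=c(\Lambda)\ge1$ and $v=v(\Lambda)\in[2c,4c]$ such that, under (2.1), for all $k\ge2$,*
$$|E\bar\chi^2-c\log k|+\big|(\operatorname{Var}\bar\chi^2)^{1/2}-(v\log k)^{1/2}\big|\lesssim\omega^2. \tag{2.2}$$
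*For fixed $\Lambda$ and $b$, the total variation distance between the distribution of $\bar\chi^2$ and $N(c\log k,v\log k)$ is $O((\log k)^{-1/2})$.*

By the classical formula for the mean, $c=1$ when $p=1$, and $c=p$ when $\Lambda$ is diagonal.

THEOREM 2.2. *For every $p$ and $\Lambda$,*
$$\kappa/2\le c\le2\kappa, \tag{2.3}$$
*and the factor 2 on the right cannot be replaced by a smaller number independent of $p$. Moreover, under (2.1), for all $k\ge 2$,*
$$\frac\kappa2\,(\log k-4\log\omega-b')\le E\bar\chi^2\le\kappa(L_k+4), \tag{2.4}$$
*where $b'$ depends only on $b$. The upper bound in (2.4) holds for arbitrary weights.*

THEOREM 2.3. (i) *Let $\Lambda$ be non-diagonal. If all off-diagonal elements of $\Lambda^{-1}$ are nonpositive, then $c>p$. If all are nonnegative, then $c<p$.*

(ii) *Let $p=2$. As the correlation $\rho$ tends to 1,*
$$c\sim\frac{\pi}{\sqrt{3(1-\rho)}},\qquad\text{that is,}\qquad \frac c\kappa\to\sqrt{\frac23}.$$

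THEOREM 2.4. *Fix $\Lambda$ and $b$, assume (2.1), and let $k\to\infty$. Let $\hat\Lambda$ be positive definite estimators with $\hat\Lambda-\Lambda=o_P((\log k)^{-1/2})$, and let $\bar\chi^2(\hat\Lambda)$ be the statistic of Definition 2.1 computed with $\hat\Lambda$ in place of $\Lambda$. Then*
$$\frac{\bar\chi^2(\hat\Lambda)-c(\hat\Lambda)\log k}{\{v(\hat\Lambda)\log k\}^{1/2}}\to N(0,1)\quad\text{in distribution.}$$

For instance, $\hat\Lambda=(k-1)^{-1}\sum w_\nu(x_\nu-\bar x)(x_\nu-\bar x)'$ satisfies the condition.

We shall use three known results on a standard normal vector $Z$ in $\mathbb R^n$.

(A) If $G$ is the squared length of the projection of $Z$ on a nontrivial closed convex cone, then $2EG\le\operatorname{Var}G\le4EG$. The total variation distance between $G$ and $N(EG,\operatorname{Var}G)$ is at most $8(EG)^{-1/2}$ ([7, section 1.3]).

(B) Conditioned on a convex set of positive probability, $Z$ has covariance matrix at most $I$ (Brascamp and Lieb [4]).

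(C) For a closed set $\mathcal K$ of positive probability, $E\operatorname{dist}(Z,\mathcal K)^2\le-2\log P(Z\in\mathcal K)$. This is the transportation inequality of Talagrand [19] applied to the conditional distribution. A related bound for cones is given by Chandrasekaran et al. [5].

## 3 An inequality for convex cones

Inequality (C) has no converse in general, since a thin cone has very small probability while the left side is at most $n$. We show that the conditional mean, unlike the probability, always determines the left side within a factor of two.

The proof uses Föllmer's drift, for which we refer to Lehec [11]. Eldan [6] has related this drift to Gaussian widths, and Paouris and Pathak [14] use a closely related process in estimating mean widths of convex bodies.

THEOREM 3.1. *Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone with interior points. Put $\delta=E\operatorname{dist}(Z,\mathcal K)^2$ and $m=E(Z\mid Z\in\mathcal K)$. Then*
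$$|m|^2/2\le\delta\le2|m|^2 .$$

PROOF. Let $X_t$, $0\le t\le1$, be Brownian motion from the origin conditioned on $X_1\in\mathcal K$. For $t<1$ put $f_t(x)=P(x+\sqrt{1-t}\,Z\in\mathcal K)$ and
$$V_t=\nabla\log f_t(X_t)=\frac{E(X_1-X_t\mid X_s,\ s\le t)}{1-t}.$$
By Girsanov's theorem, $B_t=X_t-\int_0^tV_s\,ds$ is a standard Brownian motion. Given $X_1$, the process $X$ is a Brownian bridge. Hence $V$ is a square integrable martingale on $[0,1)$, with $V_0=m$. In particular $y(t)=E|V_t|^2$ is nondecreasing and $y(0)=|m|^2$.

We use two properties of cones. First, $f_t(x+z)\ge f_t(x)$ for $z\in\mathcal K$. Thus $V_t\cdot z\ge0$ for $z\in\mathcal K$, and so
$$-V_t\cdot x\le|V_t|\operatorname{dist}(x,\mathcal K)\qquad\text{for all }x\in\mathbb R^n. \tag{3.1}$$
Second, $|Z|$ is independent of the event $Z\in\mathcal K$, so $E|X_1|^2=n$. The bridge property then gives $E|X_t|^2=E\,X_t\cdot X_1=tn$, whence $E\,V_t\cdot X_t=0$. Therefore, for $s\le t<1$,
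$$E\,V_t\cdot B_s=E\,V_s\cdot B_s=-\int_0^sE\,V_s\cdot V_r\,dr=-\int_0^sy(r)\,dr. \tag{3.2}$$

For the lower bound we may assume $m\ne0$. Put $J(t)=\int_0^ty(s)^2ds$. The vector
$$Z_t=J(t)^{-1/2}\int_0^ty(s)\,dB_s$$
is standard normal. Approximating $y$ by step functions and using (3.2), we find $-E\,V_t\cdot Z_t=J(t)^{1/2}$. By (3.1) and the Cauchy–Schwarz inequality,
$$J(t)\le\delta\,y(t),\qquad 0<t<1.$$
Hence $-(1/J)'=y^2/J^2\ge\delta^{-2}$ almost everywhere. Integration over $[1/2,1)$ gives $J(1/2)\le2\delta^2$. Since $J(1/2)\ge|m|^4/2$, the lower bound follows.

For the upper bound, Itô's formula gives $dV_t=D_t\,dB_t$, where
$$D_t=\nabla^2\log f_t(X_t)=(1-t)^{-2}\operatorname{Cov}(X_1\mid X_t)-(1-t)^{-1}I.$$
By (B), $-(1-t)^{-1}I\le D_t\le0$. By (3.2), $E\operatorname{tr}D_t=-y(t)$ almost everywhere. So $y'=E\operatorname{tr}D_t^2\le y/(1-t)$, which implies $(1-t)y(t)\le|m|^2$. As $X_1\in\mathcal K$,
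$$\delta\le E|X_1-B_1|^2=E\Big|\int_0^1V_t\,dt\Big|^2=2\int_0^1(1-t)y(t)\,dt\le2|m|^2.\qquad\square$$

The next result says that $\delta$ must be large if the probability of the cone is sensitive to the covariance matrix.

COROLLARY 3.1. *Let $S(\tau)$ be a continuously differentiable family of positive definite matrices with $-S\le dS/d\tau\le S$. For $Y\sim N_n(0,S(\tau))$, let $P_\tau=P(Y\in\mathcal K)$, and let $\delta_\tau$ be the expected squared Mahalanobis distance from $Y$ to $\mathcal K$. Then*
$$\Big|\frac{d}{d\tau}\log P_\tau\Big|\le2\delta_\tau .$$

PROOF. Let $m$ and $\Gamma$ be the mean and covariance matrix of $Z$ conditioned on $S^{-1/2}\mathcal K$. Put $D=S^{-1/2}(dS/d\tau)S^{-1/2}$, so that $-I\le D\le I$. Differentiating the normal density, we get
$$\frac d{d\tau}\log P_\tau=\frac12\{m'Dm-\operatorname{tr}D(I-\Gamma)\}.$$
Here $I-\Gamma\ge0$ by (B), and $\operatorname{tr}(I-\Gamma)=|m|^2$ because the conditional second moment of $|Z|$ is $n$. The absolute value of the derivative is therefore at most $|m|^2$, and Theorem 3.1 applies. □

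## 4 The limit distribution

Let $W$ be standard Brownian motion in $\mathbb R^p$, and let $T\subset(0,\infty)$ be finite. For a family $a=(a_t)_{t\in T}$ of vectors in $C$, put
$$\varphi(u)=\sum_{t\ge u}a_t,\qquad F(t)=\int_0^t\varphi(u)\,du=\sum_{s\in T}\min(s,t)\,a_s,$$
$$\Psi(a)=-2\sum_{t\in T}a_t\cdot W(t)-\int_0^\infty|\varphi(u)|^2du,\qquad Q(T)=\max_a\Psi(a).$$
Then $Q(T)$ increases with $T$, and its distribution is unchanged when $T$ is multiplied by a positive number.

We first express $\bar\chi^2$ in this form. For $\nu<k$ put $s_\nu=(w_1+\dots+w_\nu)/N$ and $t_\nu=s_\nu/(1-s_\nu)$. The vectors
$$W(t_\nu)=(1-s_\nu)^{-1}N^{-1/2}\Lambda^{-1/2}\sum_{\mu\le\nu}w_\mu(x_\mu-\bar x)$$
are jointly normal with covariances $\min(t_\mu,t_\nu)I$, as the notation requires. The statistic $\bar\chi^2$ is the maximum of
$$\sum w_\nu\{2(\theta_\nu-\bar x)'\Lambda^{-1}(x_\nu-\bar x)-(\theta_\nu-\bar x)'\Lambda^{-1}(\theta_\nu-\bar x)\}$$
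over isotonic $\theta$ with weighted mean $\bar x$. Substitute $a_{t_\nu}=N^{1/2}(1-s_\nu)\Lambda^{-1/2}(\theta_{\nu+1}-\theta_\nu)$. Summation by parts turns this expression into $\Psi(a)$. Hence
$$\bar\chi^2=Q(\{t_1,\dots,t_{k-1}\}),\qquad \log(t_{k-1}/t_1)=L_k. \tag{4.1}$$

The maximizer of $\Psi$ is unique, and it satisfies the Kuhn–Tucker conditions
$$W(t)+F(t)\in K,\qquad a_t\cdot\{W(t)+F(t)\}=0\qquad(t\in T). \tag{4.2}$$
Thus $Q(T)=-\sum a_t\cdot W(t)=\int|F'|^2$. If $G$ is absolutely continuous, $G(0)=0$ and $W+G\in K$ on $T$, then
$$\Psi(a)\le2\int\varphi\cdot G'-\int|\varphi|^2\le\int|G'|^2.$$
Consequently
$$Q(T)=\min\Big\{\int_0^\infty|G'|^2:\ G(0)=0,\ W(t)+G(t)\in K\text{ for }t\in T\Big\}. \tag{4.3}$$
In other words, $Q(T)$ is the squared Mahalanobis distance from $(W(t))_{t\in T}$ to the cone $K^T$.

For a compact interval $T\subset(0,\infty)$ we define $Q(T)$ by (4.3). If finite sets $T_n$ increase to a dense subset of $T$, then $Q(T_n)\uparrow Q(T)$. Indeed, when the $Q(T_n)$ are bounded, the derivatives of the minimizers have a weak limit point in $L^2$, and its primitive satisfies the constraint on all of $T$. We write
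$$Q_L=Q([1,e^L]),\qquad \mu(L)=EQ_L.$$

In the univariate case local bounds follow from the max-min formula. Here we use a weighted energy estimate instead, a device familiar from elliptic equations.

LEMMA 4.1. *Let $T$ be finite, let $a$ maximize $\Psi$, and put*
$$A_j=2^{j/2}\sum_{t\in T,\ 2^j\le t<2^{j+1}}|a_t|,\qquad j\in\mathbb Z.$$
*Then $\|A_j\|_4\lesssim\omega/\sqrt p$, uniformly in $T$ and $j$.*

PROOF. By scaling it suffices to consider $j=0$. Let $g(t)=\min(t,1/t)^{1/5}$ and $\mathcal E=\int g|\varphi|^2$. Then
$$\sum_t g(t)\,a_t\cdot F(t)=\int\varphi\cdot(gF)'=\mathcal E+\int g'\,\varphi\cdot F .$$
We have $F(t)/t=\int_0^1\varphi(rt)\,dr$, and $g(t/r)\le r^{-1/5}g(t)$ for $r\le1$. Minkowski's inequality gives
$$\Big(\int g(t)\,\frac{|F(t)|^2}{t^2}\,dt\Big)^{1/2}\le\mathcal E^{1/2}\int_0^1r^{-3/5}dr=\frac52\,\mathcal E^{1/2}.$$
Since $|g'(t)|=g(t)/(5t)$, it follows that $|\int g'\varphi\cdot F|\le\mathcal E/2$. Put $g_j=2^{-|j|/5}$ and $Z_j=2^{-j/2}\max_{t\le2^{j+1}}|W(t)|$. By (4.2),
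$$\mathcal E\le-2\sum_t g(t)\,a_t\cdot W(t)\lesssim\sum_jg_jA_jZ_j. \tag{4.4}$$

For vectors $z_t\in\mathbb R_+^p$ we have $\sum|z_t|\le\sqrt p\,|\sum z_t|$. Applying this to $z_t=\Lambda^{1/2}a_t$ gives
$$\sum_{t\ge u}|a_t|\le(\omega/p)^{1/2}|\varphi(u)|.$$
Hence $A_j^2\le2^j(\omega/p)|\varphi(u)|^2$ for $2^{j-1}\le u\le2^j$, and so $\sum g_jA_j^2\lesssim(\omega/p)\,\mathcal E$. Combining this with (4.4) and the Cauchy–Schwarz inequality, we obtain
$$A_0^2\le\sum g_jA_j^2\lesssim(\omega/p)^2\sum g_jZ_j^2 .$$
As $\|Z_j^2\|_2\lesssim p$ and $\sum g_j<\infty$, the lemma follows. □

Since $Q(T)\le\sum A_jZ_j$, the lemma implies
$$\|Q_L\|_2\lesssim\omega(L+1). \tag{4.5}$$

LEMMA 4.2. *For $L,L'>0$ there are random variables $Q,Q_1,Q_2$, distributed as $Q_{L+L'},Q_L,Q_{L'}$ respectively, such that $Q_1$ and $Q_2$ are independent and $\|Q-Q_1-Q_2\|_2\lesssim\omega^2$.*

PROOF. Take finite sets $T_1\subset[e^{-L},1]$ and $T_2\subset(1,e^{L'}]$. For families $a$ on $T_1$ and $\tilde a$ on $T_2$,
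$$\Psi(a+\tilde a)=\Psi(a)+\Psi(\tilde a)-2\Big(\sum_{s\in T_1}s\,a_s\Big)\cdot\Big(\sum_{t\in T_2}\tilde a_t\Big).$$
Apply this first to the two separate maximizers, and then to the two parts of the maximizer for $T_1\cup T_2$. We see that $Q(T_1\cup T_2)-Q(T_1)-Q(T_2)$ lies between the two resulting values of the last term. For each of these maximizers,
$$\sum_{s\le1}s|a_s|\le2\sum_{j\le0}2^{j/2}A_j,\qquad\sum_{t>1}|\tilde a_t|\le\sum_{j\ge0}2^{-j/2}A_j .$$
By Lemma 4.1 the difference therefore has $L^2$ norm $\lesssim\omega^2$.

Next let $W^*(t)=W(t)-W(1)+Z$ for $t\ge1$, where $Z$ is an independent standard normal vector. The process $W^*$ has the distribution of $W$ on $[1,\infty)$ and is independent of $W$ on $[0,1]$. Replacing $W$ by $W^*$ changes $Q(T_2)$ by at most $2|W(1)-Z|$ times the larger of the sums $\sum|\tilde a_t|$ for the two maximizers. This has $L^2$ norm $\lesssim\omega$.

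Finally, let $T_1$ and $T_2$ increase to dense sets and apply Fatou's lemma. □

LEMMA 4.3. *For every integer $i$ with $1\le i\le k/2$,*
$$\big\|Q([t_i,t_{k-i}])-Q(\{t_i,\dots,t_{k-i}\})\big\|_2\lesssim\omega\, i^{-1/4}.$$

PROOF. Let $T=\{t_i,\dots,t_{k-i}\}$, let $T'$ be a finite set with $T\subset T'\subset[t_i,t_{k-i}]$, and let $a$ be the maximizer for $T'$. If $t=rt_\nu+(1-r)t_{\nu+1}$ with $0<r<1$, move $ra_t$ to $t_\nu$ and $(1-r)a_t$ to $t_{\nu+1}$. This gives an admissible family on $T$.

The operation replaces $\varphi$ by its averages over the intervals $(t_\nu,t_{\nu+1})$, so $\int|\varphi|^2$ does not increase. The linear term of $\Psi$ becomes $-2\sum a_t\cdot\widetilde W(t)$, where $\widetilde W$ interpolates $W$ linearly between the points of $T$. Hence
$$0\le Q(T')-Q(T)\le2\sum_jA_j\Delta_j,$$
where $\Delta_j$ is the supremum of $2^{-j/2}|W-\widetilde W|$ over $[2^j,2^{j+1})\cap[t_i,t_{k-i}]$.

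By (2.1), $t_\nu$ is comparable with $\nu/(k-\nu)$, and
$$\frac{t_{\nu+1}}{t_\nu}-1=\frac{s_{\nu+1}-s_\nu}{s_\nu(1-s_{\nu+1})}\lesssim\frac{t_\nu+t_\nu^{-1}}k\lesssim1 .$$
Thus only indices with $2^{|j|}\lesssim k/i$ occur. An interpolation interval meeting $[2^j,2^{j+1})$ has right end point $\lesssim2^j$ and length $\lesssim2^j2^{|j|}/k$. The Hölder seminorm of order $1/4$ of $W$ on $[0,1]$ has $L^4$ norm $\lesssim\sqrt p$. By scaling,
$$\|\Delta_j\|_4\lesssim\sqrt p\,(2^{|j|}/k)^{1/4}.$$
Apply Lemma 4.1, sum over $j$, and let $T'$ increase to a dense set. □

PROOF OF THEOREM 2.1. Let $\sigma(L)$ be the standard deviation of $Q_L$. By Lemma 4.2,
$$|\mu(L+L')-\mu(L)-\mu(L')|+\big|\sigma(L+L')-\{\sigma(L)^2+\sigma(L')^2\}^{1/2}\big|\lesssim\omega^2. \tag{4.6}$$
Taking $L'=L$ and summing geometric series, we see that the limits
$$\mu_*(L)=\lim_n2^{-n}\mu(2^nL),\qquad\sigma_*(L)=\lim_n2^{-n/2}\sigma(2^nL)$$
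exist, and that $|\mu-\mu_*|+|\sigma-\sigma_*|\lesssim\omega^2$. By (4.6), $\mu_*$ and $\sigma_*^2$ are additive. Being nonnegative, they are linear. Define $c$ and $v$ by
$$\mu_*(L)=cL/2,\qquad\sigma_*(L)^2=vL/2 .$$

Restricting all $a_t$ to one edge of $C$ gives the univariate problem, so $c\ge1$. By (4.5), $c\lesssim\omega$. Applying (A) to $Q(T)$ and passing to the limit gives $2c\le v\le4c$. Now (2.2) follows from (4.1), Lemma 4.3 with $i=1$, and $|L_k-2\log k|\lesssim1$.

By (2.2), the normal distribution with the mean and variance of $\bar\chi^2$ is within total variation distance $O((\log k)^{-1/2})$ of $N(c\log k,v\log k)$. The last assertion therefore follows from (A). □

## 5 Bounds in terms of the exponent

The process $\xi(u)=e^{-u/2}W(e^u)$ is the stationary Ornstein–Uhlenbeck process with covariance $e^{-|u-u'|/2}I$. It is reversible with respect to the standard normal distribution $\gamma$. Put
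$$P(L)=P\{\xi(u)\in K\text{ for }0\le u\le L\}.$$

LEMMA 5.1. *For $L,s\ge0$,*
$$P(L+s)\le e^{-\kappa s/2}P(L),\qquad P(L)\ge e^{-\kappa(L+4)/2}.$$

PROOF. Let $U_s$ be the semigroup on $L^2(K,\gamma)$ of $\xi$ killed on leaving $K$. It has a symmetric nonnegative kernel, and $P(L)=\|U_{L/2}1\|^2$. Normalize $h$ by $\int h^2d\gamma=1$ and extend it by zero.

The process $h(W)$, stopped on leaving $K$, is a martingale, since $h$ is harmonic and of polynomial growth. By homogeneity $U_sh=e^{-\kappa s/2}h$. Schur's test then gives $\|U_s\|\le e^{-\kappa s/2}$, which proves the first inequality.

For the second,
$$P(L)\ge\langle U_{L/2}1,h\rangle^2=e^{-\kappa L/2}\Big(\int h\,d\gamma\Big)^2.$$
Integration in polar coordinates gives $\int|\nabla h|^2d\gamma=\kappa$. By Jensen's inequality for the probability measure $h^2d\gamma$ and the logarithmic Sobolev inequality of Gross [8],
$$-\log\int h\,d\gamma\le\int h^2\log h\,d\gamma\le\int|\nabla h|^2d\gamma=\kappa.\qquad\square$$

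THEOREM 5.1. *For every $L>0$,*
$$\kappa L/4\le\mu(L)\le\kappa(L+4).$$

PROOF. Consider the normal vector $Y=(\xi(iL/2^n))_{0\le i\le2^n}$ and the cone $\mathcal K=K^{2^n+1}$. Let $P_n(L)=P(Y\in\mathcal K)$, and let $\delta_n(L)$ be the expected squared Mahalanobis distance from $Y$ to $\mathcal K$. As $n\to\infty$ we have $P_n(L)\downarrow P(L)$ and, by (4.3), $\delta_n(L)\uparrow\mu(L)$. The upper bound follows from (C) and Lemma 5.1.

For the lower bound we vary $L$, keeping $n$ and $\mathcal K$ fixed. The covariance matrix $S$ of $Y$ has quadratic form
$$\sum_{i,l}e^{-L|i-l|/2^{n+1}}z_i\cdot z_l=\int_{-\infty}^\infty\Big|\sum_iz_i\,e^{\sqrt{-1}\,ix/2^{n+1}}\Big|^2\frac{L\,dx}{\pi(L^2+x^2)} .$$
Differentiation with respect to $\tau=\log L$ multiplies the integrand by $(x^2-L^2)/(x^2+L^2)$, which lies in $[-1,1]$. Thus $-S\le dS/d\tau\le S$, and Corollary 3.1 applies. Since $\delta_n(\ell)\le\mu(L)$ for $\ell\le L$, we obtain
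$$\log P_n(L')-\log P_n(L)\le2\mu(L)\log(L/L'),\qquad 0<L'<L .$$
Let $n\to\infty$. By Lemma 5.1 the limit of the left side is at least $\kappa(L-L')/2$. Dividing by $\log(L/L')$ and letting $L'\uparrow L$ gives $\kappa L/2\le2\mu(L)$. □

PROOF OF THEOREM 2.2. Since $\mu(L)/L\to c/2$, Theorem 5.1 gives (2.3). Together with (4.1) it also gives the upper bound in (2.4), for arbitrary weights.

For the lower bound in (2.4), take $i=\lceil\omega^4\rceil$. If $i>k/2$, the bound is trivial once $b'\ge\log4$. Otherwise, Lemma 4.3 and Theorem 5.1 give
$$E\bar\chi^2\ge\frac\kappa4\log\frac{t_{k-i}}{t_i}-O(1)\ge\frac\kappa2\Big(\log\frac ki-O(1)\Big),$$
with constants depending only on $b$. Here we used $\kappa\ge1$.

It remains to show that the factor 2 is best possible. We first prove that, for every $\Lambda$,
$$c\ge d/2,\qquad\text{where } d=E|\Pi Z|^2 \tag{5.1}$$
and $\Pi$ is the projection on $C$. Take $T=\{e^{i\eta}:0\le i<n\}$ and $a_t=(\eta/4)\,t^{-1/2}\,\Pi(-\xi(\log t))$. Using $x\cdot\Pi x=|\Pi x|^2$, the Cauchy–Schwarz inequality and $\sum_{i\in\mathbb Z}e^{-|i|\eta/2}=\coth(\eta/4)$, we get
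$$\mu(n\eta)\ge E\Psi(a)\ge n\eta\,d\,\Big\{\frac12-\frac\eta{16}\coth\frac\eta4\Big\}.$$
Letting $n\to\infty$ and then $\eta\to0$ proves (5.1).

Now let $\Lambda^{-1}=I+\mathbf 1\mathbf 1'$, so that all correlations equal $-1/p$. In $\mathbb R^{p+1}$, with orthonormal basis $e_0,\dots,e_p$, the cone $C$ is congruent to the cone generated by the vectors $e_0+e_i$, $1\le i\le p$. Correspondingly, $K\times\mathbb R$ is congruent to $\{y:y_0+y_i\ge0,\ 1\le i\le p\}$.

Choose $l$ disjoint groups of $\lfloor p/l\rfloor$ indices from $\{1,\dots,p\}$, and in each group select the index of the largest coordinate of $Z$. Let $a$ be the average of the $l$ selected generators. Then $|a|^2=1+1/l$, and $E\,a\cdot Z\sim(2\log p)^{1/2}$ as $p\to\infty$. Since $a\cdot Z\le|a|\,|\Pi Z|$ and $l$ is arbitrary, (5.1) gives
$$c\ge(1-o(1))\log p. \tag{5.2}$$

For an interval $I$, let $\lambda(I)$ be the minimum of $\int g'^2d\gamma/\int g^2d\gamma$ over functions vanishing outside $I$. A scalar Ornstein–Uhlenbeck process stays in $I$ during $[0,L]$ with probability at least a constant times $e^{-\lambda(I)L/2}$, by projection on the first eigenfunction as in Lemma 5.1. The cone $K\times\mathbb R$ contains $[r,r+1]\times[-r,\infty)^p$, and $P(L)\le e^{-\kappa L/2}$. Hence
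$$\kappa\le\lambda([r,r+1])+p\,\lambda([-r,\infty)).$$
For $r\ge1$, the trial functions $e^{x^2/4}\sin\pi(x-r)$ and $\min(x+r,1)$ on the two intervals give
$$\kappa\le\pi^2+(r+1)^2/4+p\,e^{-(r-1)^2/2}.$$
Taking $r=1+(2\log p)^{1/2}$ yields $\kappa\le(1/2+o(1))\log p$. With (5.2) and $c\le2\kappa$, we conclude that $c\sim2\kappa\sim\log p$ for this family. □

REMARK. The square root of $\bar\chi^2$ is a 1-Lipschitz function of a standard normal vector. By (2.4) and the Gaussian concentration inequality, the test which rejects when
$$(\bar\chi^2)^{1/2}>\{\kappa(L_k+4)\}^{1/2}+\{2\log(1/\alpha)\}^{1/2}$$
has size at most $\alpha$ for every $k$ and all weights. For $p=2$ this conservative critical point is completely explicit.

## 6 The effect of correlation

PROOF OF THEOREM 2.3 (i). Rescaling the variates does not change $\bar\chi^2$, so we may assume that $\Lambda^{-1}=(\lambda^{il})$ has unit diagonal. The components $Y_i$ of $Y=-\Lambda^{-1/2}W$ are then standard Brownian motions. Write $a_t=\Lambda^{-1/2}z_t$ with $z_t\ge0$, and put $\zeta_i(u)=\sum_{t\ge u}z_{ti}\ge0$. Then
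$$\Psi=\sum_i\Psi_i-\sum_{i\ne l}\lambda^{il}\int\zeta_i\zeta_l,\qquad\Psi_i=2\sum_tz_{ti}Y_i(t)-\int\zeta_i^2 .$$
Let the univariate maximum $Q^{(i)}$ of $\Psi_i$ be attained at $\zeta_i=\psi_i$. The first order condition gives
$$\Psi_i\le Q^{(i)}-\int(\zeta_i-\psi_i)^2. \tag{6.1}$$

Suppose that $T$ contains a point $t\in[2u,3u]$. Let $s$ be the last jump point of $\psi_i$ before $u$, or $s=0$ if there is none. Since $\psi_i$ is nonincreasing, the univariate form of (4.2) gives
$$(t-s)\,\psi_i(u)\ge\int_s^t\psi_i\ge Y_i(t)-Y_i(s).$$
Consider the event that $\max_{[0,u]}|Y_i|\le\sqrt u$ and $Y_i(t)-Y_i(u)\ge5\sqrt u$ for all $i$. On it we have
$$\psi_i(u)\ge u^{-1/2}\qquad\text{for all }i. \tag{6.2}$$
By scaling, its probability is at least some $q>0$ depending only on $\Lambda$. If $T$ is a sufficiently fine subset of $[1,e^L]$, this applies to every $u\in[1,e^L/3]$.

Fix $i\ne l$ with $\beta=|\lambda^{il}|>0$, and note that $\beta<1$. If the off-diagonal elements are nonpositive, the choice $\zeta=\psi$ gives
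$$EQ(T)\ge p\,EQ^{(1)}+2\beta q\,(L-\log3).$$
If they are nonnegative, (6.1) gives
$$\Psi\le\sum_jQ^{(j)}-\int\{(\zeta_i-\psi_i)^2+(\zeta_l-\psi_l)^2+2\beta\,\zeta_i\zeta_l\}.$$
Under (6.2) the integrand at $u$ is at least $\beta/(4u)$, as one sees by distinguishing whether or not both $\zeta_i(u)$ and $\zeta_l(u)$ exceed $u^{-1/2}/2$. Hence in this case
$$EQ(T)\le p\,EQ^{(1)}-\beta q\,(L-\log3)/4.$$
Let $T$ increase to a dense set, divide by $L/2$, and let $L\to\infty$. Since the univariate constant is 1, both assertions follow. □

COROLLARY 6.1. *Fix $\Lambda$, $b$ and $\alpha\in(0,1)$. Suppose that $H_0$ is rejected when $\bar\chi^2$ exceeds the upper $\alpha$ point for a diagonal covariance matrix with the same weights. As $k\to\infty$, the size tends to 1 in the first case of Theorem 2.3 (i) and to 0 in the second. In particular, for $p=2$ it tends to 1 for every $\rho>0$ and to 0 for every $\rho<0$.*

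PROOF. By Theorem 2.1 the critical point is $(p+o(1))\log k$, whereas $\bar\chi^2/\log k\to c$ in probability. □

For part (ii) we need a result on taut strings. For a scalar Brownian motion $B$, let $I(\tau,r)$ be the minimum of $\int_0^\tau f'^2$ subject to $f(0)=0$ and $|B+f|\le r$ on $[0,\tau]$. Lifshits and Setterqvist [13, Theorem 1.1] proved that $r^2I(\tau,r)/\tau$ converges in $L^1$ to a constant $\lambda_0$ as $r^2/\tau\to0$. Lifshits and Podchishchailov [12] showed that $\lambda_0=\pi^2/24$.

PROOF OF THEOREM 2.3 (ii). After a rotation, $K=\{|y_2|\le\varepsilon y_1\}$, where $\varepsilon^2=(1-\rho)/(1+\rho)$. The substitution $G(e^u)=e^{u/2}f(u)$ in (4.3) gives
$$Q_L=\min\Big\{\int_{-\infty}^\infty\big(|f'|^2+|f|^2/4\big):\ |\xi_2+f_2|\le\varepsilon(\xi_1+f_1)\text{ on }[0,L]\Big\}. \tag{6.3}$$

Let $J(\tau,r)$ be the minimum of $\int_0^\tau f'^2$ subject only to $|\xi_2+f|\le r$ on $[0,\tau]$. Write $\xi_2(u)=\xi_2(0)+B(u)-\frac12\int_0^u\xi_2$. For $r^2\le\tau$ we claim that
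$$-\frac12\Big(\int_0^\tau\xi_2^2\Big)^{1/2}\le I(\tau,r)^{1/2}-J(\tau,r)^{1/2}\le\frac12\Big(\int_0^\tau\xi_2^2\Big)^{1/2}+I(r^2,r)^{1/2}+2 .$$
The integral terms arise on absorbing $\xi_2-B$ into $f$. To restore the condition $f(0)=0$, replace $f$ by $\chi f_0+(1-\chi)f$, where $\chi(u)=(1-u/r^2)_+$ and $f_0$ attains $I(r^2,r)$. Since $|f_0-f|\le2r$, this accounts for the last two terms.

The distribution of $I(r^2,r)$ does not depend on $r$. We conclude that
$$r^2J(\tau,r)\to\lambda_0\tau\quad\text{in probability as }r\to0, \tag{6.4}$$
$$\limsup_{L\to\infty}EJ(L,r)/L\le(\lambda_0^{1/2}/r+1/2)^2. \tag{6.5}$$

For the upper bound, let $a>0$ and $r=\varepsilon a$. On $[0,L]$, take for $f_1$ the constant $a$ plus the minimizer of the univariate problem with constraint $\xi_1+f\ge0$. Take for $f_2$ the minimizer for $J(L,r)$, so that $|f_2|\le|\xi_2|+r$. Extend the constant and $f_2$ outside $[0,L]$ by exponential tails, whose expected cost is bounded in $L$. By (6.3) and (6.5),
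$$\frac c2\le\Big(\frac a2+1\Big)^2+\Big(\frac{\lambda_0^{1/2}}r+\frac12\Big)^2+\frac{(1+r)^2}4 .$$
The choice $a^2=2\lambda_0^{1/2}/\varepsilon$ gives $\limsup_{\varepsilon\to0}\varepsilon c\le2\lambda_0^{1/2}$.

For the lower bound, divide $[0,L]$ into intervals of length $\tau$. On each of them,
$$\int(f_1'^2+f_1^2/4)\ge q_\tau\max f_1^2,\qquad q_\tau=\tfrac12\tanh(\tau/2).$$
This follows by solving $f''=f/4$ on each side of the point where the maximum is attained, and using the subadditivity of $\tanh$. On the same interval, the constraint in (6.3) implies $|\xi_2+f_2|\le\varepsilon(\max|f_1|+\max|\xi_1|)$.

Put $R=\max_{[0,\tau]}|\xi_1|$ and write $\max|f_1|=z/\sqrt\varepsilon$. Summing over the intervals, using stationarity and letting $L\to\infty$, we get
$$\frac{\varepsilon c\,\tau}2\ge E\inf_{z\ge0}\big\{q_\tau z^2+\varepsilon J(\tau,\sqrt\varepsilon\,z+\varepsilon R)\big\}.$$
The second term in the braces is nonincreasing in $z$. For each $z>0$ it tends in probability to $\lambda_0\tau/z^2$ as $\varepsilon\to0$, by (6.4) and the monotonicity of $J$. Using a finite grid of values of $z$, we see that the infimum is at least $2(q_\tau\lambda_0\tau)^{1/2}-o_P(1)$. It is nonnegative, so
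$$\liminf_{\varepsilon\to0}\varepsilon c\ge4(q_\tau\lambda_0/\tau)^{1/2}.$$
The right side tends to $2\lambda_0^{1/2}$ as $\tau\to0$.

Thus $c\sim\pi/(\sqrt6\,\varepsilon)$. Since $\varepsilon^2\sim(1-\rho)/2$ and $\kappa\sim\pi/(2\varepsilon)$, the proof is complete. □

PROOF OF THEOREM 2.4. Let $T=\{t_1,\dots,t_{k-1}\}$. For a positive definite matrix $A$ and a $p\times p$ matrix $M$, put
$$q(A,M)=\max_{z_t\ge0}\Big\{-2\sum_{t\in T}z_t\cdot MW(t)-\int\zeta\cdot A\zeta\Big\},\qquad\zeta(u)=\sum_{t\ge u}z_t .$$
The calculation leading to (4.1) shows that
$$\bar\chi^2=q(\Lambda^{-1},\Lambda^{-1/2}),\qquad\bar\chi^2(\hat\Lambda)=q(\hat\Lambda^{-1},\hat\Lambda^{-1}\Lambda^{1/2}).$$

Let $R_k$ be the sum of the $2p$ univariate statistics formed from $\pm W_1,\dots,\pm W_p$ on $T$. Then $\|R_k\|_2=O(\log k)$, and by the definition of these statistics
$$\Big|\sum_tz_{ti}W_l(t)\Big|^2\le R_k\int\zeta_i^2\qquad\text{for all }i,l.$$
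On a compact set of pairs $(A,M)$ with $A$ positive definite, the maximizers therefore satisfy $\int|\zeta|^2=O(R_k)$. Inserting the maximizer of each problem into the other, we obtain
$$|q(A,M)-q(\tilde A,\tilde M)|\le O(R_k)\,(\|A-\tilde A\|+\|M-\tilde M\|), \tag{6.6}$$
uniformly on the compact set.

By (6.6), $\bar\chi^2(\hat\Lambda)-\bar\chi^2=o_P((\log k)^{1/2})$. Taking expectations in (6.6) and dividing by $\log k$ shows that $c$ is locally Lipschitz. Hence also $\{c(\hat\Lambda)-c(\Lambda)\}\log k=o_P((\log k)^{1/2})$.

Finally, (6.6) shows that $\operatorname{Var}\bar\chi^2$ is continuous in $\Lambda$ for each $k$. By (2.2), $v^{1/2}$ is a locally uniform limit of continuous functions, so $v(\hat\Lambda)\to v(\Lambda)$ in probability. The theorem now follows from Theorem 2.1. □

REMARK. We have not obtained a closed formula for $c$ or $v$ for general $\Lambda$, and we do not know the best constant in the lower bound of (2.3). By Theorems 2.2 and 2.3 (ii) that constant lies between $1/2$ and $(2/3)^{1/2}$.

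The comparison in [2] places $c$ between $p$ divided by the condition number of $\Lambda$ and $p$ multiplied by it. For $p=2$ this allows growth like $(1-\rho)^{-1}$, whereas the true order is $(1-\rho)^{-1/2}$. For $\Lambda=(\min(i,l))$ it allows any order up to $p^3$, whereas Theorem 2.2 gives $p^2/2\le c\le2p^2$.
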